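# Robust PI Passivity-based Control of Nonlinear Systems: A Direct Stability Proof under Strict Convexity at the Set Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aranovskiy, Ortega and Cisneros proposed a PI controller for partially known nonlinear systems with a convex, partly separable Lyapunov function. This note gives a short, self-contained proof of their stability result, without passivity lemmas or an auxiliary controller. The proof needs one hypothesis that the original argument uses tacitly: the Lyapunov function must be strictly convex at the set point. An example shows that, without it, all three conclusions of the printed result can fail. When the actuated part of the set point is non-zero, no weaker condition on the Lyapunov function suffices.

## I. INTRODUCTION

A PI controller is most useful when it can be tuned with little knowledge of the plant. The robust PI passivity-based controller (PI–PBC) of [1] is of this kind. It uses the input matrix, the actuated coordinates, and the way these coordinates enter a convex Lyapunov function $H$, up to unknown positive weights. Proposition 1 of [1] asserts global stability for all positive diagonal tuning gains, convergence of an error signal and, under detectability, global asymptotic stability.

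The proof in [1] has four stages.

1. Passivity of the incremental model is imported from [3].
2. An ideal PI, which cannot be implemented, is analyzed.
3. The actual PI is rewritten as an ideal one by means of two auxiliary matrices, whose positivity follows from Sylvester's law.
4. The conclusions are referred to Lyapunov theory.

The journal version [2] is, according to its abstract, also based on passivity. I know of no simpler proof than that of [1].

The proof given here works on the actual closed loop and has the following features.

- **F1** Once the integral of the measured error is taken as the controller state, the Lyapunov function is read off from a single scalar product.
- **F2** One convexity inequality gives both boundedness and stability.
- **F3** No lemma and no theorem of control theory is invoked.

One qualification is essential. *As printed, Proposition 1 of [1] is false*, because convexity of $H$ does not make the closed-loop Lyapunov function positive definite. I prove all its conclusions, for all its gains, under the additional Assumption 4 below. This assumption is equivalent to that positive definiteness, so the argument of [1] requires it too.

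The ingredients are not new. The Lyapunov function obtained is that of [1] in other coordinates. Its plant part, the Bregman divergence of $H$, and the computation of the derivative of that part are found in [3]; see [4], [5] for later developments. Using the integrated error as the state of a PI is customary [6, Sec. 6.1]. The growth bound in F2 is a standard fact of convex analysis [7] and, to my recollection, strict convexity serves the same purpose in [3]. Convergence is proved by writing out the invariance argument of Barbashin, Krasovskii and LaSalle [8]. The contributions of this note are the shorter route and the correction of the hypotheses.

Section II states the problem and Section III contains the whole proof. Section IV compares it with that of [1] and examines the necessity of Assumption 4. Section V gives an application and the counterexample, and Section VI concludes.

**Notations.** $|\cdot|$ is the Euclidean norm, $\operatorname{col}(\cdot)$ stacks its arguments, and gradients are columns. For a mapping $F$ and the set point $x^*$, write $\tilde F(x):=F(x)-F(x^*)$.

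## II. PROBLEM FORMULATION

### A. Robust PI control problem

The plant is
$$
\dot x=f(x)+Gu, \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $n>m$, and $f$ smooth and unknown. Split $x=\operatorname{col}(x_u,x_a)$ and $f=\operatorname{col}(f_u,f_a)$, where $x_a\in\mathbb R^m$ collects the actuated coordinates.

**Assumption 1.** $G=\operatorname{col}(0,G_2)$, with $G_2\in\mathbb R^{m\times m}$ constant, known and invertible.

**Assumption 2.** The set point is assignable, that is, $f_u(x^*)=0$.

Thus $f(x^*)+Gu^*=0$ for the unknown constant $u^*:=-G_2^{-1}f_a(x^*)$.

### B. Assumptions on the open-loop plant

**Assumption 3.** There is a twice differentiable, positive definite $H:\mathbb R^n\to\mathbb R_{\ge0}$ such that

1. $\nabla H(x)^\top f(x)\le0$;
2. $Q(x):=-[\nabla H(x)-\nabla H(x^*)]^\top\tilde f(x)\ge0$;
3. $H(x)=H_u(x_u)+\sum_{i=n-m+1}^n d_i\phi_i(x_i)$, where $d_i>0$ and only the $\phi_i$ are known;
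4. $H_u$ and the $\phi_i$ are convex.

Assumptions 1–3 are those of [1]. The next one is added.

**Assumption 4** (strict convexity at the set point). $\nabla H(x)\ne\nabla H(x^*)$ for all $x\neq x^*$.

With $i$ ranging over the actuated indices, put $D:=\operatorname{diag}\{d_i\}$ and $\Phi(x_a):=\operatorname{col}(\phi_i'(x_i))$. The augmented error of [1] is
$$
e_a:=\operatorname{col}\big(Q(x),\,G_2^\top D\tilde\Phi(x_a)\big).
$$

### C. Discussion

- **R1** Assumption 4 says that the tangent plane at $x^*$ touches the graph of $H$ nowhere else. Every strictly convex $H$ satisfies it. No lower bound on the Hessian and no growth condition is required.
- **R2** The output $e_a$ is called *detectable* if $x(t)\to x^*$ along every closed-loop solution on $[0,\infty)$ with $e_a\equiv0$. Some authors also require convergence of the controller state. That is a stronger hypothesis, so it is covered as well.

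## III. THE ROBUST PI–PBC

**Proposition 1.** Let Assumptions 1–4 hold, and let (1) be controlled by
$$
u=-K_P\tilde\Phi(x_a)+z,\qquad \dot z=-K_I\tilde\Phi(x_a), \tag{2}
$$
where $K_P=G_2^{-1}\Gamma_P$ and $K_I=G_2^{-1}\Gamma_I$, with arbitrary diagonal, positive definite $\Gamma_P,\Gamma_I$. Then:

- (i) The equilibrium $(x,z)=(x^*,u^*)$ is globally stable. That is, it is Lyapunov stable, and every solution exists and is bounded on $[0,\infty)$.
- (ii) $e_a(t)\to0$ along every solution.
- (iii) If $e_a$ is detectable, the equilibrium is globally asymptotically stable.

Moreover, (i) implies (ii) and (iii) under Assumptions 1–3 alone.

*Proof.* **Energy balance.** Put $\zeta:=K_I^{-1}(u^*-z)$. The closed loop becomes
$$
\dot\zeta=\tilde\Phi(x_a),\qquad
\dot x=\tilde f(x)-\operatorname{col}\big(0,\ \Gamma_P\dot\zeta+\Gamma_I\zeta\big). \tag{3}
$$
Take the scalar product of the second equation with $\nabla H(x)-\nabla H(x^*)$, whose actuated block is $D\dot\zeta$:
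$$
[\nabla H(x)-\nabla H(x^*)]^\top\dot x+\dot\zeta^\top D\Gamma_I\zeta
=-Q(x)-\dot\zeta^\top D\Gamma_P\dot\zeta. \tag{4}
$$
The matrices $D\Gamma_P$ and $D\Gamma_I$ are diagonal and positive definite. So the right side is non-positive and vanishes only where $e_a=0$. The left side is $\dot V$, where
$$
V(\chi):=H(x)-H(x^*)-\nabla H(x^*)^\top(x-x^*)+\tfrac12\zeta^\top D\Gamma_I\zeta
$$
and $\chi:=\operatorname{col}(x-x^*,\zeta)$.

**Item (i).** The function $V$ is convex and $V(0)=0$. By Assumption 4, the origin is its only critical point, hence its only minimizer. Therefore $\mu_r:=\min_{|\chi|=r}V(\chi)>0$ for every $r>0$. For $|\chi|\ge r$, convexity gives $\mu_r\le V(r\chi/|\chi|)\le rV(\chi)/|\chi|$. Since $V$ does not increase along solutions,
$$
|\chi(t)|\le r\max\{1,\ V(\chi(0))/\mu_r\}. \tag{5}
$$
Every solution is thus bounded, and so exists for all $t\ge0$. Those starting in the neighborhood $\{V<\mu_r\}$ of the origin remain in the ball of radius $r$, which is stability.

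**Item (ii).** Along a bounded solution, $V(\chi(t))$ decreases to a limit $c$. Take any $t_k\to\infty$. The shifts $\chi(t_k+\cdot)$ and their derivatives are uniformly bounded, so by the Arzelà–Ascoli theorem a subsequence converges uniformly on bounded intervals. Its limit $\eta$ is a solution, as one sees by passing to the limit in the integral form of (3). Since $V(\eta)\equiv c$, identity (4) gives $e_a\equiv0$ along $\eta$. In particular $e_a(t_k)\to0$ along the subsequence. As $(t_k)$ was arbitrary, $e_a(t)\to0$.

**Item (iii).** Along $\eta$, the state $\zeta$ is constant and, by detectability, $x\to x^*$. Then (3) gives $\dot x_a\to-\Gamma_I\zeta$, which forces $\zeta=0$. Thus $\eta(s)\to0$. Each $\eta(s)$ is a limit of points $\chi(t_k+s)$, so $\chi$ enters every neighborhood of the origin. By stability, $\chi(t)\to0$. ∎

## IV. ADDITIONAL REMARKS ON THE PI–PBC

### A. Comparison with the original proof

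In [1] the controller is expressed through the passive output $G_2^\top D\tilde\Phi$. This calls for the matrices
$$
\Lambda_P=G_2^{-1}\Gamma_PD^{-1}G_2^{-\top},\qquad \Lambda_I=G_2^\top D\Gamma_I^{-1}G_2 .
$$
In (3), by contrast, $G_2$ cancels before the analysis begins, and $D$ is never inverted. Identity (4) replaces both preliminary lemmata of [1] and the reduction to them. It also shows why $D$ need not be known: a product of positive diagonal matrices is again positive diagonal.

Since $(z-u^*)^\top\Lambda_I(z-u^*)=\zeta^\top D\Gamma_I\zeta$, the function $V$ equals the Lyapunov function of [1] up to a constant. If $\nabla H(\bar x)=\nabla H(x^*)$ for some $\bar x\ne x^*$, then both points, with $\zeta=0$, minimize the convex function $V$. So does the whole segment between them, and $\nabla H$ is constant on it. Hence the Lyapunov function of [1] has a strict minimum at the equilibrium exactly when Assumption 4 holds.

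The proof of Proposition 1 uses neither item 1 of Assumption 3, nor positive definiteness of $H$, nor uniqueness of solutions. It remains valid for continuous $f$ and continuously differentiable $H$.

### B. Necessity of Assumption 4

Because $f$ is unknown, it is natural to ask which pairs $(H,x^*)$ guarantee stability for every admissible $f$. For $x_a^*\ne0$, they are exactly those satisfying Assumption 4.

**Proposition 2.** Let Assumption 1 hold and let $x_a^*\ne0$. Let $H$ be twice differentiable and positive definite, satisfy items 3 and 4 of Assumption 3, and violate Assumption 4. Then there is a smooth $f$, with $f(0)=0$, such that Assumptions 2 and 3 hold with this $H$, and $(x^*,u^*)$ is unstable for all gains in (2).

*Proof.* Take $\bar x\neq x^*$ with $\nabla H(\bar x)=\nabla H(x^*)$. As noted above, $\nabla H$ is constant on the segment $S$ joining these points, so $\tilde\Phi=0$ on $S$.

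Pick an actuated index $j$ with $x_j^*\ne0$. Pick a smooth non-decreasing $\sigma$ with $\sigma(0)=0$ that equals $\operatorname{sign}x_j^*$ near $x_j^*$. Let $f_0(x)$ have $j$-th entry $-\sigma(x_j)$ and all other entries zero.

Convexity and positive definiteness of $H$ give $s\phi_j'(s)>0$ for $s\ne0$. Hence $\nabla H^\top f_0\le0$, with strict inequality at $x^*$. The field $f_0$ also satisfies item 2 of Assumption 3, because $\sigma$ and $\phi_j'$ are both non-decreasing.

Choose $0<\delta<|\bar x-x^*|$ such that $f_0$ is constant and $\nabla H^\top f_0<0$ on the ball $B=\{|x-x^*|\le\delta\}$. In particular $0\notin B$. Let $\rho\ge0$ be smooth and positive exactly where $0<|x-x^*|<\delta$, and set
$$
f(x):=f_0(x)+\varepsilon\rho(x)(\bar x-x).
$$
Then $f(0)=0$, and $f(x^*)=f_0(x^*)$ gives Assumption 2. Item 1 of Assumption 3 holds for small $\varepsilon>0$ by compactness of $B$. Item 2 holds because, by convexity,
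$$
[\nabla H(x)-\nabla H(x^*)]^\top(\bar x-x)=[\nabla H(x)-\nabla H(\bar x)]^\top(\bar x-x)\le0 .
$$

For $x\in S\cap B$ and $z=u^*$, the closed loop reduces to $\dot z=0$ and $\dot x=\varepsilon\rho(x)(\bar x-x)$. Solutions starting there, arbitrarily near but not at $x^*$, move along $S$ and satisfy $|x(t)-x^*|\to\delta$. ∎

## V. EXAMPLES

### A. Port-Hamiltonian systems

As in [1], let $f=(\mathcal J-\mathcal R)\nabla H$, with constant $\mathcal J=-\mathcal J^\top$ and $\mathcal R=\mathcal R^\top\ge0$. Items 1 and 2 of Assumption 3 hold, with
$$
Q(x)=[\nabla H(x)-\nabla H(x^*)]^\top\mathcal R\,[\nabla H(x)-\nabla H(x^*)].
$$
Suppose that the remaining assumptions of Proposition 1 hold and that $\mathcal R>0$. By Assumption 4, $Q$ vanishes only at $x^*$. Hence $e_a$ is detectable and the equilibrium is globally asymptotically stable.

### B. A counterexample without Assumption 4

**Proposition 3.** There is a plant satisfying Assumptions 1–3 such that, for all gains in (2), the output $e_a$ is detectable, yet some solution is unbounded and has $e_a(t)\not\to0$. Thus (i), (ii) and (iii) all fail.

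*Proof.* Define $h$ by $h(0)=0$, with $h'(s)=\sin(\pi s/2)$ for $|s|\le1$ and $h'(s)=\operatorname{sign}s$ otherwise. It is $C^2$, convex and positive definite. Choose a smooth $a:\mathbb R\to(0,\infty)$ with narrow peaks, so that $\int_{\mathbb R}a\le1$ and $a(k)=1$ at every positive integer $k$. Put $b(x):=\tanh(2-x_1+x_1^2x_2^2)$ and
$$
f(x)=\operatorname{col}\big(x_3^2\,b(x),\,-a(x_1)x_2,\,-x_3\big),\qquad G=\operatorname{col}(0,0,1),
$$
$$
H(x)=h(x_1)+\tfrac12x_2^2+\tfrac12x_3^2,\qquad x^*=\operatorname{col}(2,0,1).
$$
Then $f(x^*)=\operatorname{col}(0,0,-1)$, so $u^*=1$. Moreover,
$$
\begin{aligned}
\nabla H^\top f&=[h'(x_1)b(x)-1]\,x_3^2-a(x_1)x_2^2\le0,\\
Q&=[1-h'(x_1)]\,x_3^2\,b(x)+a(x_1)x_2^2+(x_3-1)^2\ge0 .
\end{aligned}
$$
The first inequality uses $|h'|\le1$ and $|b|\le1$. In the second, every term is non-negative, because $h'(x_1)=1$ for $x_1\ge1$ and $b(x)>0$ for $x_1<1$. So Assumptions 1–3 hold.

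If $e_a\equiv0$, then $x_2\equiv0$ and $x_3\equiv1$. Consequently $z\equiv1$ and $\dot x_1=\tanh(2-x_1)$, so $(x,z)\to(x^*,u^*)$. Hence $e_a$ is detectable in both senses of R2.

Now start at $x=\operatorname{col}(2,9,1)$, $z=1$. For any gains, $x_3\equiv z\equiv1$. The solution exists for all $t\ge0$, since $|\dot x_1|\le1$ and $0<x_2\le9$. As long as $x_2\ge1$, we have $\dot x_1\ge\tanh1>\frac12$, and therefore
$$
x_2(t)=9\exp\Big(-\int_0^ta(x_1(s))\,ds\Big)\ge9\exp\Big(-2\int_{\mathbb R}a\Big)\ge9e^{-2}>1 .
$$
So $x_2$ never reaches $1$, and $x_1(t)\to\infty$. Each time $x_1$ passes an integer, $Q\ge a(x_1)x_2^2>1$. ∎

## VI. CONCLUDING REMARKS

Under the assumptions of [1] and strict convexity of $H$ at the set point, the stability properties of the robust PI–PBC follow from the identity (4), the bound (5) and one passage to the limit. The added hypothesis cannot be dropped, and for $x_a^*\neq0$ it is the weakest condition on $H$ that works for every admissible plant.
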